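# Affine Minimax Control for Linear Systems: Converse Theorems for Divergence and Transport Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimax linear quadratic regulator has an affine solution when the adversary pays a squared Wasserstein distance, or a relative entropy from a Gaussian distribution. In this work, we ask which other penalties have this property, assuming throughout that small quadratic costs have a finite worst case. For every nontrivial divergence that obeys the data processing inequality, we prove that affine optimality for all plants driven by independent copies of the nominal noise forces the noise to be Gaussian. If least favorable distributions exist, this property holds exactly when the noise is Gaussian and the penalty acts on quadratic costs as a mixture of exponential criteria. The problem is then equivalent to a mixture of deterministic games. The same mixtures characterize the rotation-invariant penalties that keep unrelated scalar plants decoupled, given a dimension-free finiteness threshold. Under Riccati feasibility and a rank condition on the data, one Q-learning algorithm learns the minimax controller for all of these mixtures.

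## 1 Introduction

Distributionally robust control lets an adversary change the disturbance distribution at a price. For the linear quadratic regulator (LQR), two standard prices lead to an affine controller. One is the relative entropy from a Gaussian distribution (Jacobson 1973, Hansen & Sargent 1995, Petersen et al. 2000). The other is the squared Wasserstein distance from an empirical distribution (Yang 2021, Kim & Yang 2023). Both reduce to a deterministic zero-sum game, and Zhao & You (2020) use this reduction to learn the Wasserstein controller from a simulator. It is natural to ask why such different penalties produce the same game, and whether another penalty could produce something else.

Existing results mostly give sufficient conditions. Taşkesen et al. (2025) and Nylöf et al. (2026) prove affine optimality for ambiguity sets of joint noise distributions. Their adversary is constrained differently from ours, which pays for each conditional distribution. For criteria such as the average value-at-risk, Sopasakis & Vlahakis (2026) approximate the value function. Murthy & Padmanabhan (2026) characterize when worst-case expectations preserve affine value functions, in a model with affine rewards.

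The closest converse results concern risk measures. Among the law-invariant ones, time consistency essentially singles out the exponential criterion (Kupper & Schachermayer 2009, Lacker 2018). Monotonicity and additivity over independent risks single out mixtures of exponential criteria (Goovaerts et al. 2004, Mu et al. 2024). We assume neither time consistency nor additivity. Our hypotheses concern the form of the optimal controller.

This work proves the following, under a finiteness assumption on small quadratic costs.

- **Divergences (Theorem 1).** No nontrivial divergence from an empirical distribution gives affine controllers for all plants. If a nontrivial divergence does so for any number of independent copies of the nominal noise, then this noise is Gaussian. When least favorable distributions exist, the problem is then equivalent to a deterministic game whose penalty parameter is redrawn at random in each step.
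- **Transport penalties (Theorem 2).** Consider rotation-invariant penalties in all dimensions, with a common finiteness threshold. They leave the controllers of unrelated scalar plants decoupled if and only if they are equivalent to such a mixed game. Here the affine form is a conclusion. The game of Zhao & You (2020) is the case of a point mass.

Section 2 formulates the problem and introduces mixed games. Section 3 proves the classification. Section 4 derives the minimax controller and a Q-learning method for it. Section 5 gives closed-form examples, and Section 6 concludes.

## 2 Penalized minimax control

This section defines affine penalties and the games that will describe them. We write $\|y\|_P^2=y^\top Py$ and call a polynomial of degree at most two *quadratic*.

### 2.1 Problem formulation

The plant is
$$x_{k+1}=Ax_k+Bu_k+Ew_k,\tag{1}$$
with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$ and $w_k\in\mathbb R^d$. A *penalty* is a map $D$ from distributions on $\mathbb R^d$ to $[0,\infty]$ that vanishes at some distribution.

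The control policy $\pi_k$ maps the history to $u_k$. The adversarial policy $\gamma_k$ maps the history and $u_k$ to the distribution $\mu_k$ of $w_k$. For $Q\succeq0$, $R\succ0$ and $0<\alpha<1$, we study
$$\inf_{\{\pi_k\}}\sup_{\{\gamma_k\}}\ \limsup_{T\to\infty}\ \mathbb E\sum_{k=0}^{T-1}\alpha^k\big(\|x_k\|_Q^2+\|u_k\|_R^2-D(\mu_k)\big),\tag{2}$$
where the adversary must keep each $D(\mu_k)$ integrable. The choice $D=\lambda W_2^2(\cdot,\nu)$, with $\nu$ empirical, is the problem of Zhao & You (2020).

The penalty enters the Bellman equation through
$$\rho(\phi)=\sup_{\mu:\,D(\mu)<\infty}\Big\{\int\phi\,d\mu-D(\mu)\Big\}.\tag{3}$$

**Assumption 1.** $\rho(\epsilon\|w\|^2)<\infty$ for some $\epsilon>0$.

All penalties below satisfy this assumption. Then every $\mu$ with a finite penalty has finite second moments. On quadratics, $\rho$ is monotone and convex, $\rho(0)=0$, and $\rho(\phi+c)=\rho(\phi)+c$.

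Call $P\succeq0$ *admissible* if $\rho(\|w\|_P^2+\epsilon\|w\|^2)<\infty$ for some $\epsilon>0$. For such $P$, the functions
$$\Psi_P(b)=\rho(\|w\|_P^2+2b^\top w),\qquad \Phi_P(y)=\rho(\|y+w\|_P^2)=\|y\|_P^2+\Psi_P(Py)$$
are finite and convex. We test a penalty on the one-step problem
$$M_P(x)=\min_u\{\|u\|^2+\Phi_P(x+u)\},\tag{4}$$
whose unique minimizer is denoted by $u_P(x)$.

**Definition 1.** A penalty is *affine* if $u_P$ is affine for every admissible $P\succ0$.

Problem (4) is contained in (2). Take the state $(x',x'')$ with $x'_{k+1}=0$ and $x''_{k+1}=x'_k+u_k+w_k$, and let $Q=\mathrm{diag}(0,P/\alpha)$ and $R=I$. Then (2) splits into copies of (4), and the optimal first input is $u_P(x_0')$. Thus Definition 1 is necessary for affine optimality on all plants with a finite value.

**Lemma 1.** A penalty is affine if and only if $\Psi_P$ is quadratic for every admissible $P\succeq0$.

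*Proof.* The function $M_P$ is a Moreau envelope, so $\nabla M_P=-2u_P$. Moreover,
$$\Phi_P(y)=\max_x\{M_P(x)-\|x-y\|^2\},\tag{5}$$
with the maximum attained at $x=y+s/2$ for $s\in\partial\Phi_P(y)$. If $u_P$ is affine, then $M_P$ is quadratic, and so is the finite function (5). Hence $\Psi_P$ is quadratic when $P\succ0$.

For singular $P$, choose $\epsilon>0$ with $P+\epsilon I$ admissible. For $0<t<1$,
$$\Psi_P\le\Psi_{P+t\epsilon I}\le(1-t)\Psi_P+t\Psi_{P+\epsilon I}.\tag{6}$$
Thus $\Psi_P$ is a pointwise limit of quadratics and is itself quadratic. The converse is immediate from (4). ∎

The bounds (6) also hold with $\Phi$ in place of $\Psi$.

### 2.2 Mixtures of deterministic games

Fix $\bar w\in\mathbb R^d$, $\Sigma\succeq0$, $\bar p\in(0,\infty]$ and a probability measure $\tau$ on $[0,1/\bar p]$. In the *mixed game* $(\tau,\Sigma,\bar w)$, an independent $z_k\sim\tau$ is drawn after $u_k$ is chosen. The adversary sees $z_k$, selects a vector $\omega_k$, pays $\|\omega_k\|^2$, and applies
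$$w_k=\bar w+\sqrt{z_k}\,\Sigma^{1/2}\omega_k.$$
For $\tau=\delta_{1/\lambda}$ and $\Sigma=I$, the payment is $\lambda\|w_k-\bar w\|^2$, which is the game of Zhao & You (2020).

If $\Sigma^{1/2}P\Sigma^{1/2}\prec\bar pI$, completing the square gives
$$\int\max_\omega\big\{\|y+\sqrt z\,\Sigma^{1/2}\omega\|_P^2-\|\omega\|^2\big\}\,\tau(dz)=\|y\|_{F(P)}^2,\qquad F(P)=\int P(I-z\Sigma P)^{-1}\tau(dz).$$

**Definition 2.** A penalty is *equivalent* to the mixed game below the level $\bar p$ if
$$\Phi_P(y)=\|y+\bar w\|_{F(P)}^2+c(P)\tag{7}$$
for all $P\succeq0$ with $\Sigma^{1/2}P\Sigma^{1/2}\prec\bar pI$, where $c(P)$ is finite and independent of $y$.

Both classifications end with the next lemma. It uses two classical facts (Bhatia 1997, Chapter V).

- An operator monotone function on an open interval extends analytically to the upper half-plane, where its imaginary part is nonnegative (Löwner 1934).
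- If $f$ is continuous and operator convex on $[0,\bar p)$ with $f(0)=0$, then $f(p)/p$ is operator monotone on $(0,\bar p)$ (Hansen & Pedersen 1982).

**Lemma 2.** Let a penalty be given in every dimension $d$. Suppose that one function $f:[0,\bar p)\to\mathbb R$ satisfies
$$\Phi_P(y)=y^\top f(P)y+c(P)<\infty$$
for all $d$, all $y$ and all $0\preceq P\prec\bar pI$. Then there is a unique probability measure $\tau$ on $[0,1/\bar p]$ such that
$$f(p)=\int\frac{p}{1-zp}\,\tau(dz).\tag{8}$$

*Proof.* The function $\Phi_P(ty)/t^2$ is monotone and convex in $P$. Letting $t\to\infty$ shows that $f$ is operator monotone and operator convex, with $f(0)=0$. In dimension one,
$$(f(p)-p)/p^2=\Psi_p(1)-\Psi_p(0),$$
which is bounded as $p\downarrow0$. Hence $f(p)=p+O(p^2)$.

Let $G(\zeta)=f(1/\zeta)$ for $\zeta>1/\bar p$. By Löwner's theorem and reflection, $G$ extends to the upper half-plane with nonpositive imaginary part. Its Nevanlinna representation gives
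$$-G'(\zeta)=b+\int(\zeta-z)^{-2}\tau(dz),$$
where $b\ge0$ and $\tau$ is a positive measure on $(-\infty,1/\bar p]$. Since $G(+\infty)=0$, integration yields $b=0$ and $G(\zeta)=\int(\zeta-z)^{-1}\tau(dz)$. Since $\zeta G(\zeta)\to1$ as $\zeta\to+\infty$, the total mass of $\tau$ is one.

The function $f(p)/p$ is also operator monotone. Therefore
$$\zeta G(\zeta)=1+\int z(\zeta-z)^{-1}\tau(dz)$$
also has nonpositive imaginary part on the upper half-plane. Stieltjes inversion shows that $z\,\tau(dz)$ is nonnegative, so $\tau$ has no mass below zero. It also gives uniqueness. ∎

## 3 The classification of affine penalties

We first treat penalties that compare probabilities, and then penalties that charge for moving mass.

### 3.1 Divergence penalties

A *divergence* assigns a value $D(\mu\|\nu)\in[0,\infty]$ to each pair of distributions on a common Euclidean space, such that $D(\nu\|\nu)=0$ and
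$$D(\mu\mathsf K\|\nu\mathsf K)\le D(\mu\|\nu)$$
for every Markov kernel $\mathsf K$ between Euclidean spaces. We require neither convexity nor continuity.

This class contains the $\varphi$-divergences, the Rényi divergences, and the indicators of their balls. It also contains the penalties of all normalized law-invariant convex risk measures (Lacker 2018).

Fix a nominal distribution $\nu$ on $\mathbb R^d$. A plant driven by $r$ independent copies of the noise has the penalty $D_r=D(\cdot\|\nu^{\otimes r})$ and the associated functional $\rho_r$. We call $D_1$ *nontrivial* if $D_1(\mu)<\infty$ for some $\mu\ne\nu$. Otherwise (2) is the ordinary LQR problem.

A *quadratic variable* is a random variable with the law of a quadratic function of finitely many copies of the noise. The next lemma adapts standard rearrangement arguments to these unbounded variables; compare Lacker (2018).

**Lemma 3.** Let $D_1$ satisfy Assumption 1, and let $w\sim\nu^{\otimes r}$.

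(a) $D_r$ satisfies Assumption 1. Every $\mu$ with $D_r(\mu)<\infty$ has a density $h$ with respect to $\nu^{\otimes r}$.

(b) For quadratic $\phi$, the value $\rho_r(\phi)$ depends only on the law of $X=\phi(w)$. Denote it by $\rho[X]$. It is monotone in the stochastic order. For $\mu$ and $h$ as in (a), every quadratic variable $X'$ defined jointly with $w$ satisfies
$$\mathbb E[h(w)X']\le\rho[X']+D_r(\mu).\tag{9}$$

(c) One can replace $h$ by a nondecreasing function of $\phi(w)$ without decreasing $\int\phi\,d\mu-D_r(\mu)$.

*Proof.* (a) Projection onto the $i$-th copy does not increase the divergence. Thus
$$\epsilon\int\|w_i\|^2d\mu\le\rho_1(\epsilon\|w\|^2)+D_r(\mu).$$
Averaging over $i$ gives Assumption 1 with $\epsilon/r$. If $\mu$ charged a null set of $\nu^{\otimes r}$, we could map that set to an arbitrarily distant point without increasing the penalty. This would contradict Assumption 1.

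(b) Let $X'$ have the law of $\phi'(w')$, where $w'\sim\nu^{\otimes s}$. Draw $w'$ from its conditional law given $\phi'(w')=X'$, using fresh randomness. The conditional law of $w'$ given $w$ is a kernel that sends $\nu^{\otimes r}$ to $\nu^{\otimes s}$. It sends $\mu$ to a distribution $\mu'$ with
$$D_s(\mu')\le D_r(\mu),\qquad\int\phi'd\mu'=\mathbb E[hX'].$$
Hence $\mathbb E[hX']\le\rho_s(\phi')+D_r(\mu)$. If $\phi'(w')$ stochastically dominates $\phi(w)$, we may choose $X'\ge\phi(w)$. The supremum over $\mu$ then gives $\rho_r(\phi)\le\rho_s(\phi')$. This proves all of (b).

(c) Use the same construction with $\phi'=\phi$, and take $X'$ comonotone with $h(w)$. The Hardy–Littlewood inequality gives $\mathbb E[hX']\ge\mathbb E[hX]$. The new density is $\mathbb E[h\mid X']$, a nondecreasing function of $X'=\phi(w')$. ∎

**Theorem 1.** Let $D$ be a divergence. Suppose that $D_1$ is nontrivial and satisfies Assumption 1.

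(a) If $D_1$ is affine, then $\nu$ has unbounded support, and $D_1$ is not the indicator of an ambiguity set.

(b) If $D_r$ is affine for every $r$, then $\nu$ is Gaussian, possibly with a singular covariance.

(c) Suppose also that the supremum defining $\rho_r(\|y+w\|_P^2)$ is attained for all $r$, all $y$ and all admissible $P$. Then every $D_r$ is affine if and only if $\nu=\mathcal N(\bar w,\Sigma)$ and there is a compactly supported probability measure $\tau$ on $[0,\infty)$ with
$$\rho_r(\phi)=\int\frac2z\log\mathbb E\,e^{z\phi(w)/2}\ \tau(dz)\tag{10}$$
for all $r$ and all $\phi=\|y+w\|_P^2$ with $P$ admissible. At $z=0$ the integrand means $\mathbb E\phi(w)$. In this case there is a level $\bar p$ such that $P$ is admissible for $D_1$ exactly when $\Sigma^{1/2}P\Sigma^{1/2}\prec\bar pI$, and $D_1$ is equivalent to the mixed game $(\tau,\Sigma,\bar w)$ below $\bar p$.

*Proof.* Let $\bar w$ be the mean of $\nu$. By nontriviality and Lemma 3(a), some nonconstant density $h$ has a finite penalty. In particular, $\nu$ is not a point mass. Let $\xi$ be any linear function of $w-\bar w$ with positive variance.

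**Part (a).** By Lemma 1, $\rho[t\xi]$ is quadratic in $t$. It is nonnegative and vanishes at zero, so $\rho[t\xi]=\kappa t^2/2$.

A copy $\xi'$ of $\xi$ that is comonotone with $h$ satisfies $\mathbb E[h\xi']>0$, since both variables are nonconstant. By (9), $\rho[t\xi]\to\infty$, so $\kappa>0$. Quadratic growth forces $\xi$ to be unbounded both above and below. It also excludes an indicator penalty, for which $\rho$ is positively homogeneous.

**Part (b).** It suffices to show that $\xi$ is Gaussian. Rescale it so that $\kappa=1$. Let $\sigma^2$ be its variance, and let $\xi_1,\xi_2,\dots$ be independent copies.

*Step 1: linear costs.* By Lemma 1 and Lemma 3(b),
$$\rho\Big[\sum_ib_i\xi_i\Big]=\tfrac12\|b\|^2+\kappa'\sum_{i\ne j}b_ib_j,$$
where $\kappa'$ does not depend on the number of copies. Nonnegativity gives $\kappa'\ge0$.

By (9), adding an independent centered variable cannot decrease $\rho$. Comparing $b=\mathbf 1_r$ with $b=(\mathbf 1_r,-\mathbf 1_r)$ gives
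$$r/2+\kappa'r(r-1)\le r-2\kappa'r$$
for every $r$. Thus $\kappa'=0$, and
$$\rho\Big[\sum_ib_i\xi_i\Big]=\tfrac12\|b\|^2.\tag{11}$$

Let $a(\mu)$ be the mean of $(\xi_1,\dots,\xi_r)$ under $\mu$. Equation (11) implies $D_r(\mu)\ge\|a(\mu)\|^2/2$. If $\mu$ is $\delta$-optimal in (11), it follows that
$$\|a(\mu)-b\|^2\le2\delta,\qquad D_r(\mu)\le b^\top a(\mu)-\tfrac12\|b\|^2+\delta.$$
Taking $\delta$ small, we obtain for each $b\ne0$ a distribution $\mu$ with
$$\|a(\mu)-b\|\le\tfrac14,\qquad D_r(\mu)\le\|b\|^2.\tag{12}$$
By Lemma 3(c), its density can be taken to be a nondecreasing function of $\sum_ib_i\xi_i$.

*Step 2: comparison of tails.* Call $\sum_ib_i\xi_i$ a *unit sum* if $\|b\|=1$. Let $Y$ and $Z$ be unit sums with $\rho[\epsilon Y^2]\le C_0$. We claim that
$$\mathbb P(Z\ge Ct)\le\mathbb P(Y\ge t/2)\qquad\text{for all }t\ge1,\tag{13}$$
where $C$ depends only on $\epsilon$, $C_0$ and $\sigma$.

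Apply (12) to $tY$, and let $h$ be the resulting density. Then
$$\int Yd\mu\ge\tfrac34t,\qquad D_r(\mu)\le t^2,\qquad\int Y^2d\mu\le(C_0+1)t^2/\epsilon.$$
By Cauchy–Schwarz, the event $\mathcal A=\{Y\ge t/2\}$ satisfies
$$\mu(\mathcal A)\ge c_0:=\frac{\epsilon}{16(C_0+1)}.$$

Suppose that (13) fails for some $C\ge2\sigma$. Chebyshev's inequality gives $\mathbb P(\mathcal A)\le1/4$. Construct a copy $Z'$ of $Z$ as follows. On $\mathcal A$, draw it from the law of $Z$ given $Z\ge Ct$. Off $\mathcal A$, draw it from the remaining mass, whose normalized law is at most $4/3$ times that of $Z$. Then
$$\mathbb E[hZ']\ge c_0Ct-2\sigma.$$
However, (9) and (11) applied to $tZ'$ give $\mathbb E[hZ']\le3t/2$. This is a contradiction once $c_0C>3/2+2\sigma$, which proves (13).

Assumption 1 allows us to take $Y=\xi$. Applying (13) to $Z$ and $-Z$, we see that the positive and negative parts of $Z$ are each stochastically dominated by $C\max\{1,2|\xi|\}$. Couple each of them with a copy $\xi'$ that realizes this bound, and apply (9) to $\epsilon\xi'^2$. We obtain one constant $C_1$ such that
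$$\int Z^2d\mu\le C_1\big(1+D_r(\mu)\big)\tag{14}$$
for all $r$, all unit sums $Z$ and all $\mu$.

Thus $\rho[Z^2/C_1]\le1$ for every unit sum, and (13) holds for every pair of unit sums with a common constant. Take one of the two to be $r^{-1/2}\sum_{i\le r}\xi_i$, and let $r\to\infty$. For a standard normal $g$ and $t\ge1$, the central limit theorem gives
$$\mathbb P(\pm\xi\ge Ct)\le\mathbb P(\sigma g\ge t/2),\qquad\mathbb P(\xi\ge t/2)\ge\mathbb P(\sigma g\ge Ct).$$
Therefore $\psi(t)=\log\mathbb Ee^{t\xi}$ is finite on $\mathbb R$, and $\psi(t)/t^2$ lies between two positive constants for $t>0$. Convexity gives $\psi(t)/t\le\psi'(t)\le\psi(2t)/t$. Hence there are $c_2,C_2>0$ with
$$c_2t\le\psi'(t)\le C_2t\qquad\text{for all }t\ge0.\tag{15}$$

*Step 3: the adversary becomes a mixture of exponential tilts.* Fix $\beta\in(0,\infty)^J$. Take $J$ groups of $L$ copies of $\xi$, and let $S\in\mathbb R^J$ be the vector of group averages. Give each copy in group $j$ the coefficient $\beta_j$, and let $\mu_L$ be given by (12). Its density is a nondecreasing function of $\beta^\top S$, and $\int S\,d\mu_L\to\beta$.

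For every unit vector $v$, the variable $\sqrt L\,v^\top S$ is a unit sum. Thus (14) gives
$$\int(v^\top S)^2d\mu_L\le C_1\big(1/L+\|\beta\|^2\big).\tag{16}$$
Along a subsequence, the law of $S$ under $\mu_L$ therefore converges weakly to a law with mean $\beta$. We claim that this law is carried by the curve
$$\mathcal C=\{(\psi'(z\beta_1),\dots,\psi'(z\beta_J)):z\ge0\}.$$

By Cramér's theorem (Dembo & Zeitouni 1998, Section 2.2), the nominal law of $S$ satisfies the large deviation principle with rate $\mathcal I(s)=\sum_j\psi^*(s_j)$, where $\psi^*$ is the convex conjugate. Since $\xi$ is unbounded in both directions, $\mathcal I$ is finite, smooth and strictly convex. On each hyperplane $\beta^\top s=\text{const}\ge0$, its unique minimizer lies on $\mathcal C$.

Consequently, for every $s\notin\mathcal C$ there is an $s'$ with
$$\beta^\top s'>\beta^\top s,\qquad\mathcal I(s')<\mathcal I(s).$$
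If $\beta^\top s<0$, take $s'=0$. Otherwise, slightly perturb the minimizer on the hyperplane through $s$.

Choose open balls $O\ni s$ and $O'\ni s'$ such that $\sup_{q\in O}\beta^\top q<\inf_{q\in O'}\beta^\top q$ and $\inf_{\overline O}\mathcal I>\mathcal I(s')$. The density of $\mu_L$ is no larger on $O$ than anywhere on $O'$, so
$$\mu_L(S\in O)\le\frac{\mathbb P(S\in O)}{\mathbb P(S\in O')}\longrightarrow0.$$
This proves the claim.

Parametrize $\mathcal C$ by $z$. The limit law becomes a probability measure $\theta_\beta$ on $[0,\infty)$ with
$$\int\psi'(z\beta_j)\,\theta_\beta(dz)=\beta_j\quad(j\le J),\qquad\int z^2\,\theta_\beta(dz)\le C_1/c_2^2.$$
The second bound follows from (15) and (16) with $v=\beta/\|\beta\|$. It does not depend on $\beta$.

Let $\beta$ run through the initial segments of an enumeration of the positive rationals, and let $\theta$ be a weak limit point of the measures $\theta_\beta$. It has a finite second moment. By (15), uniform integrability and continuity,
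$$\int\psi'(zt)\,\theta(dz)=t\qquad\text{for all }t>0.\tag{17}$$

*Step 4: solving (17).* Let $\chi(t)=\psi'(t)/t-\sigma^2$. This function is continuous and bounded on $(0,\infty)$, and it is $O(t)$ at zero. Dividing (17) by $t$ and letting $t\downarrow0$ gives $\sigma^2\int z\,\theta(dz)=1$. Hence
$$\int_{z>0}\chi(zt)\,z\,\theta(dz)=0\qquad\text{for all }t>0.$$
Multiply by $t^{-s-1}$ and integrate. For $0<\operatorname{Re}s<1$, Fubini's theorem gives
$$\Big(\int_0^\infty\chi(t)\,t^{-s-1}dt\Big)\Big(\int_{z>0}z^{1+s}\,\theta(dz)\Big)=0.$$
The second factor is positive for real $s$. The first factor is analytic, so it vanishes on the whole strip. Uniqueness of the Mellin transform gives $\chi=0$. Thus $\psi'(t)=\sigma^2t$ for $t>0$, and for all $t$ by analyticity. Hence $\xi$ is Gaussian.

**Part (c).** For $w\sim\mathcal N(\bar w,\Sigma)$ and $z\Sigma^{1/2}P\Sigma^{1/2}\prec I$, a Gaussian integral gives
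$$\frac2z\log\mathbb Ee^{z\|y+w\|_P^2/2}=\|y+\bar w\|^2_{P(I-z\Sigma P)^{-1}}-\frac1z\log\det(I-z\Sigma P).\tag{18}$$
For larger $z$ the left side is infinite. The same formula applies to $r$ copies, with covariance $\Sigma_r=I_r\otimes\Sigma$. Thus (10) makes every $\Phi_P$ quadratic, which proves sufficiency. It also gives (7).

Conversely, let every $D_r$ be affine. By (b), $\nu=\mathcal N(\bar w,\Sigma)$ with $\Sigma\ne0$. Affine functions of the copies provide independent standard normals $g_1,g_2,\dots$. Define
$$\bar p=\sup\{p:\rho[pg_1^2]<\infty\}>0.$$

For $p<p'$ and any $l$, the variable $p\sum_{i\le l}g_i^2$ is stochastically dominated by $p'g_1^2+C$ for some $C$, as its tail decays at a faster exponential rate. It follows from Lemma 3(b) that $P$ is admissible if $\Sigma_r^{1/2}P\Sigma_r^{1/2}\prec\bar pI$. The reverse implication follows by keeping only the top eigendirection of this matrix.

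Up to a constant, every $\|y+w\|_P^2$ with $P$ admissible therefore has the law of
$$X=\sum_ip_i(g_i+y_i)^2,\qquad0\le p_i<\bar p,$$
for suitable $p_i$ and $y_i$. It suffices to prove (10) for these variables. By Lemma 1 and the symmetry $y_i\mapsto-y_i$,
$$\rho[X]=c(p)+\sum_if_i(p)\,y_i^2.\tag{19}$$
Let $h$ be a maximizing density. By Lemma 3(c), we may take it to be a function of $X$. Subtracting its optimality equation from (9) gives
$$\mathbb E[h(X'-X)]\le\rho[X']-\rho[X]\tag{20}$$
for every quadratic variable $X'$ and every coupling.

*Step 5: the coefficient $f_i$ depends only on $p_i$.* Suppose that $y_j=0$ and $p_j>0$. Let $T_\delta$ be the increasing map that sends the law of $|g_j|$ to that of $|g_j+\delta|$. Then $T_\delta(t)\ge t$. With $\varphi_0$ denoting the standard normal density,
$$\mathbb P(|g_j+\delta|\le t)=\mathbb P(|g_j|\le t)-\delta^2t\,\varphi_0(t)+O(\delta^4).$$
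Hence $(T_\delta(t)^2-t^2)/\delta^2\to t^2$ as $\delta\to0$.

The variable
$$X'=X+p_j\big(T_\delta(|g_j|)^2-g_j^2\big)$$
has the law of $X$ with $y_j$ replaced by $\delta$. The right side of (20) is thus $f_j(p)\delta^2$. Dividing by $\delta^2$ and using Fatou's lemma gives
$$p_j\,\mathbb E[hg_j^2]\le f_j(p).\tag{21}$$

Next apply (20) to $X'=X-p_jg_j^2$. Together with (21) and monotonicity, this gives
$$0\le\rho[X]-\rho[X-p_jg_j^2]\le f_j(p).$$
The bound holds for all values of the other $y_i$. Therefore deleting coordinate $j$ does not change their coefficients in (19). Repeating the deletion gives $f_i(p)=f(p_i)$ for a single function $f$.

The standard normal law is rotation invariant, so for $0\preceq P\prec\bar pI$,
$$\rho[\|y+g\|_P^2]=y^\top f(P)y+c(P).$$
Apply Lemma 2 to the penalties induced on $g=(g_1,\dots,g_l)$. It represents $f$ as in (8).

*Step 6: the constant term.* The function $c(p)$ is convex and nondecreasing in $p_j$, and hence locally absolutely continuous on $[0,\bar p)$. Fix $p_j>0$ where $\partial_jc$ exists. By (20), $\mathbb E[h(g_j+y_j)^2]$ is a subgradient of (19) in $p_j$. Thus
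$$\mathbb E[h(g_j+y_j)^2]=\partial_jc(p)+f'(p_j)\,y_j^2.\tag{22}$$
At $y=0$, (21) gives $\partial_jc\le f(p_j)/p_j$.

For the reverse inequality, take $y_j=\delta>0$ and put $s=g_j+\delta$. Varying $y_j$ in (20) gives $\mathbb E[hs]=\delta f(p_j)/p_j$. The density $h$ is even in $s$, and the nominal density of $s$ is proportional to $e^{\delta s-s^2/2}$. Hence
$$\mathbb E[hs]=\mathbb E[hs\tanh(\delta s)]\le\delta\,\mathbb E[hs^2].$$
Using (22) and letting $\delta\downarrow0$ gives $\partial_jc\ge f(p_j)/p_j$. Since $c(0)=0$, integration yields
$$c(p)=\sum_j\int_0^{p_j}\frac{f(t)}t\,dt=-\sum_j\int\frac{\log(1-zp_j)}z\,\tau(dz).$$
Comparing (19) with (18) proves (10). ∎

Every compactly supported $\tau$ occurs in (10). Indeed, the divergence
$$D^\tau(\mu\|\nu)=\inf\Big\{\int_{z>0}\frac2z\,\mathrm{KL}(\mu_z\|\nu)\,\tau(dz):\int\mu_z\,\tau(dz)=\mu,\ \mu_0=\nu\Big\}\tag{23}$$
inherits data processing from relative entropy, and it gives (10) by the Gibbs variational principle.

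### 3.2 Transport penalties

By Theorem 1(a), no nontrivial divergence is affine around an empirical distribution $\nu=\frac1N\sum_j\delta_{v^j}$. We now allow the adversary to move the samples.

Let $C_d$ be a penalty on $\mathbb R^d$, regarded as the cost of a random displacement. It induces the penalty
$$D(\mu)=\inf\Big\{\frac1N\sum_{j=1}^NC_d(\eta_j):\ \mu=\frac1N\sum_{j=1}^N\delta_{v^j}*\eta_j\Big\}.\tag{24}$$
This is a weak transport cost in the sense of Gozlan et al. (2017). The choice $C_d(\eta)=\lambda\int\|w\|^2d\eta$ gives $\lambda W_2^2(\mu,\nu)$, but $C_d$ may be nonlinear in $\eta$.

**Theorem 2.** For every $d$, let $C_d$ be a penalty that is invariant under orthogonal maps. Suppose that there is $\bar p>0$ such that $pI$ is admissible for all $d$ and all $0\le p<\bar p$. The following are equivalent.

(a) Unrelated scalar plants keep their own controllers. That is, for every $d$ and every $P=\mathrm{diag}(p_1,\dots,p_d)$ with $0<p_i<\bar p$,
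$$u_P(x)=\big(u_{p_1}(x_1),\dots,u_{p_d}(x_d)\big).$$

(b) There is one probability measure $\tau$ on $[0,1/\bar p]$ such that every $C_d$ is equivalent to the mixed game $(\tau,I,0)$ below $\bar p$.

In this case, for every data set, the penalty (24) is equivalent below $\bar p$ to the mixed game $(\tau,I,\bar w)$, where $\bar w$ is the sample mean.

*Proof.* If (b) holds, then $F(P)=\mathrm{diag}(f(p_i))$ for diagonal $P$, with $f$ as in (8). Thus (4) decouples.

Assume (a). Since $\nabla M_P=-2u_P$, the function $M_P(x)-\sum_iM_{p_i}(x_i)$ is constant. By (5), so is $\Phi_P(y)-\sum_i\Phi_{p_i}(y_i)$.

We now use Maxwell's argument for the Gaussian velocity law. For $P=pI_2$, orthogonal invariance gives
$$\Phi_p(y_1)+\Phi_p(y_2)=\Phi_p\Big(\sqrt{y_1^2+y_2^2}\Big)+\Phi_p(0).$$
Thus $t\mapsto\Phi_p(\sqrt t)-\Phi_p(0)$ is additive and continuous. It follows that $\Phi_p(y)=f(p)y^2+\Phi_p(0)$ for some $f(p)$.

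Diagonalization now gives $\Phi_P(y)=y^\top f(P)y+c(P)$ for $0\prec P\prec\bar pI$. The bounds (6) extend this to singular $P$, with $f(0)=0$. Lemma 2 gives (b).

Finally, the supremum for (24) separates over the samples. Its worst-case cost is
$$\frac1N\sum_j\Phi_P(y+v^j)=\|y+\bar w\|_{F(P)}^2+\frac1N\sum_j\|v^j-\bar w\|_{F(P)}^2+c(P),$$
which has the form (7). ∎

For ordinary transport costs, no symmetry assumption is needed.

**Proposition 1.** Let $C_d(\eta)=\int\ell\,d\eta$, where $\ell:\mathbb R^d\to[0,\infty)$ is continuous and $\ell(0)=0$. Suppose that (24) satisfies Assumption 1. Then (24) is affine if and only if $\ell(w)=\|w\|_{\Sigma^{-1}}^2$ for some $\Sigma\succ0$.

*Proof.* Here $\rho(\phi)=\frac1N\sum_j\sup_w\{\phi(v^j+w)-\ell(w)\}$. Sufficiency follows by completing the square.

For necessity, note that $\Psi_0(b)=2b^\top\bar w+\ell^*(2b)$. By Lemma 1, $\ell^*$ is quadratic. It is nonnegative and vanishes at zero, so $\ell^*(s)=s^\top\Sigma s/4$. Since $\ell$ is finite, $\Sigma\succ0$.

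Assumption 1 makes $\ell$ grow at least quadratically. Hence the supremum defining $\ell^*(s)$ is attained, necessarily at $w=\nabla\ell^*(s)=\Sigma s/2$. These points cover $\mathbb R^d$, and $\ell(w)=s^\top w-\ell^*(s)=\|w\|_{\Sigma^{-1}}^2$ at each of them. ∎

## 4 The Q-learning method and convergence

We now solve (2) for any penalty that is equivalent to a mixed game $(\tau,\Sigma,\bar w)$ below $\bar p$. Let $\tilde x=[x^\top,1]^\top$, $\tilde Q=\mathrm{diag}(Q,0)$ and
$$\tilde A=\begin{bmatrix}A&E\bar w\\0&1\end{bmatrix},\qquad\tilde B=\begin{bmatrix}B\\0\end{bmatrix},\qquad\tilde E=\begin{bmatrix}E\Sigma^{1/2}\\0\end{bmatrix}.$$
For $P\succeq0$ of size $n+1$ with $\alpha\tilde E^\top P\tilde E\prec\bar pI$, define
$$\begin{aligned}
\mathcal S(P)&=\int\alpha P\big(I-z\alpha\tilde E\tilde E^\top P\big)^{-1}\tau(dz),\\
\mathcal K(P)&=-\big(R+\tilde B^\top\mathcal S(P)\tilde B\big)^{-1}\tilde B^\top\mathcal S(P)\tilde A,\\
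\mathcal R(P)&=\tilde Q+\tilde A^\top\mathcal S(P)\big(\tilde A+\tilde B\mathcal K(P)\big).
\end{aligned}$$

**Assumption 2.** There is $\bar P\succeq0$ with $\alpha\tilde E^\top\bar P\tilde E\prec\bar pI$ and $\mathcal R(\bar P)\preceq\bar P$.

This plays the role of the lower bound on $\lambda$ in the Wasserstein problem. The algorithm below follows the least-squares schemes of Al-Tamimi et al. (2007) and Zhao & You (2020). The averaging in its second step is the new part.

**Algorithm 1.** Run a simulator of (1) with inputs $u_k$ and $w_k=\bar w+\Sigma^{1/2}\omega_k$. Record $e_k=[\tilde x_k^\top,u_k^\top,\omega_k^\top]^\top$ and $x_{k+1}$ for finitely many $k$. Set $P_0=0$. For $i=0,1,\dots$:

1. Find the symmetric matrix $H$ that minimizes
$$\sum_k\big(e_k^\top He_k-\|x_k\|_Q^2-\|u_k\|_R^2-\alpha\|\tilde x_{k+1}\|_{P_i}^2\big)^2.$$
2. Partition $H$ according to $a=(\tilde x,u)$ and $\omega$, and set
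$$\bar H=H_{aa}+H_{a\omega}\Big(\int z(I-zH_{\omega\omega})^{-1}\tau(dz)\Big)H_{\omega a}.$$
3. Set $K_i=-\bar H_{uu}^{-1}\bar H_{u\tilde x}$ and $P_{i+1}=\bar H_{\tilde x\tilde x}+\bar H_{\tilde xu}K_i$.

**Theorem 3.** Let $D$ be equivalent to the mixed game below $\bar p$, and let Assumptions 1 and 2 hold.

(a) The iterates $\mathcal R^i(0)$ increase to a fixed point $P^\star$ of $\mathcal R$. The controller $u_k=\mathcal K(P^\star)\tilde x_k$ solves (2) among all history-dependent policies.

(b) If the matrices $e_ke_k^\top$ span the symmetric matrices, then Algorithm 1 gives $K_i\to\mathcal K(P^\star)$.

*Proof.* (a) Completing the square gives
$$\|\tilde x\|^2_{\mathcal R(P)}=\min_u\Big\{\|x\|_Q^2+\|u\|_R^2+\int\max_\omega\big\{\alpha\|\tilde A\tilde x+\tilde Bu+\sqrt z\,\tilde E\omega\|_P^2-\|\omega\|^2\big\}\,\tau(dz)\Big\}.\tag{25}$$
Hence $\mathcal R$ is monotone and positive semidefinite on $\{0\preceq P\preceq\bar P\}$, where it is also continuous. The iterates $P_i=\mathcal R^i(0)$ therefore increase to a fixed point $P^\star\preceq\bar P$.

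For $0\preceq P\preceq\bar P$, the next-step cost $\phi(w)=\alpha\|\tilde x_{k+1}\|_P^2$ is a nonnegative quadratic in $w=w_k$. It thus equals $\|y+w\|_{P'}^2$ plus a constant, where $P'$ does not depend on $(x_k,u_k)$. By (7),
$$\rho(\phi)=\|\tilde A\tilde x_k+\tilde Bu_k\|_{\mathcal S(P)}^2+c_P,$$
where $c_P$ is independent of $(x_k,u_k)$. Monotone convergence in (3) gives $c_{P_i}\to c_{P^\star}$.

The Bellman iterates of (2), started from zero, are therefore
$$V_T(x)=\|\tilde x\|_{P_T}^2+\sum_{i<T}\alpha^{T-1-i}c_{P_i}.$$
They converge to $V^\star(x)=\|\tilde x\|_{P^\star}^2+c_{P^\star}/(1-\alpha)$, which solves the Bellman equation with minimizer $\mathcal K(P^\star)\tilde x$.

Under this controller, Assumption 1 and the integrability of the penalties make all states square integrable. Telescoping the Bellman inequality, and using that $V^\star$ is bounded below, bounds the cost by $V^\star(x_0)$ for every adversary.

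Conversely, fix any controller, a horizon $T$ and $\delta>0$. At each step $k<T$, let the adversary choose a $\delta$-maximizer in (3) for $\phi=\alpha\|\tilde x_{k+1}\|^2_{P_{T-1-k}}$. By continuity, this can be done measurably with countably many distributions. For small $\epsilon>0$, the chosen distribution satisfies
$$\epsilon D(\mu_k)\le\rho((1+\epsilon)\phi)+2\delta\le C\big(1+\|x_k\|^2+\|u_k\|^2\big).$$
Its penalty is thus integrable as long as the inputs are square integrable.

The adversary switches to a distribution with zero penalty at time $T$, or earlier at the first input that is not square integrable. In the latter case the cost is infinite. In the former case it is at least $V_T(x_0)-\delta/(1-\alpha)$. Letting $T\to\infty$ and $\delta\downarrow0$ proves optimality.

(b) The regression target is an exact quadratic form in $e_k$. The spanning condition therefore gives
$$H=\mathrm{diag}(\tilde Q,R,0)+\alpha[\tilde A,\tilde B,\tilde E]^\top P_i[\tilde A,\tilde B,\tilde E].$$
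Steps 2 and 3 carry out the maximization, averaging and minimization in (25). Thus $K_i=\mathcal K(P_i)$ and $P_{i+1}=\mathcal R(P_i)$, and (a) gives the claim. ∎

## 5 Examples

**A controller that no single $\lambda$ produces.** Let $\nu=\mathcal N(0,I_2)$ and $\tau=(\delta_0+\delta_1)/2$. The divergence (23) equals $\mathrm{KL}(2\mu-\nu\|\nu)$ when $2\mu\ge\nu$, so the adversary may alter only half of the mass. For $P=\mathrm{diag}(1/3,2/3)$, we obtain
$$F(P)=\mathrm{diag}(5/12,\,4/3),\qquad u_P(x)=-\mathrm{diag}(5/17,\,4/7)\,x.$$
The penalty $\lambda W_2^2$ reproduces the first gain only for $\lambda=5/3$, and the second only for $\lambda=4/3$.

**A Gaussian nominal distribution is not enough.** Let $\nu=\mathcal N(0,1)$ and $D=\lambda\chi^2$. Then
$$\int w\,d\mu\le\sqrt{2\,\mathrm{KL}(\mu\|\nu)}\le\sqrt{2\log(1+\chi^2(\mu\|\nu))}.$$
Hence $\rho(tw)=o(t^2)$ as $t\to\infty$. By the proof of Theorem 1(a), this penalty is not affine.

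**Decoupling cannot be replaced by affinity in Theorem 2.** Let $C_d$ assign the cost $\|a\|^2$ to $\mathcal N(a,\|a\|^2I/d)$, and an infinite cost to every other distribution. Then
$$\Phi_P(y)=\max_a\big\{\|y+a\|_P^2-(1-\operatorname{tr}P/d)\|a\|^2\big\}.$$
These penalties are rotation invariant and affine, with $\bar p=1/2$. However, the gain in one coordinate depends on the weights of the others through $\operatorname{tr}P$.

## 6 Conclusion

Around an empirical distribution, no nontrivial divergence is affine, and the only affine transport costs in Proposition 1 are quadratic. Under the hypotheses of Theorems 1(c) and 2, both families of penalties lead to the same mixtures of deterministic games. Their controllers follow from one Riccati recursion and can be learned from a simulator.

Theorem 1(b) and (c) use arbitrarily many copies of the noise, and (c) also uses the existence of least favorable distributions. We have not determined how far these hypotheses can be weakened. The results concern state feedback, and Theorems 1(c) and 2 identify a penalty only through its action on quadratic costs.
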